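# Singularities Can Break the Antisymmetry of Generalization and Training Errors in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**The maximum likelihood estimator usually loses on new examples as much as it gains on the training examples. This antisymmetry is known for regular models and for singular models whose normalized scores form a Donsker class. A gaussian mixture with unrestricted means belongs to neither group. We study both errors for an $m$-dimensional mixture with one redundant component, whose weight, mean, and covariance matrix are learned from $n$ examples.**

**The training error is asymptotic to $-\kappa\log\log n/(2n)$. The coefficient is $\kappa=m$ as long as the variances of the component stay below twice the true variance, and it jumps to $\lfloor (m+1)^2/4\rfloor$ once that value is allowed. The gain on the training examples always matches the dual Kullback-Leibler divergence. The generalization error is this gain divided by $\max(1,\hat\sigma^2-1)$, where $\hat\sigma^2$ is the largest fitted variance. Thus, antisymmetry survives for the usual unit-variance mixture, while every ratio in $(0,1]$ occurs for some gaussian mixture.**

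## 1 Introduction

A mixture with more components than the data require is a singular model. When the weight of a component vanishes, its other parameters are unidentifiable, and the maximum likelihood estimator (MLE) uses them to fit noise. To select a model, one needs to know how this spurious gain is related to the loss on future data.

In a regular model, the expected generalization and training errors satisfy $E_{gen}\sim-E_{train}$ (Amari & Murata, 1993). Amari, Park, and Ozeki (2006) showed that this antisymmetry persists at the singular points of a cone model and a simple perceptron. Watanabe (2009) proved it for compact analytic models under integrability conditions. These arguments use a limiting gaussian random field. Amari et al. pointed out that their theory excludes the non-Donsker case and that gaussian mixtures give rise to this case. We ask whether antisymmetry holds there and, if it does not, what takes its place.

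Earlier work on this case concerns the training error, that is, the log likelihood ratio. Hartigan (1985) found that it diverges for a univariate mixture with unit variances. Bickel and Chernoff (1993) and Liu and Shao (2004) obtained its growth, $\frac12\log\log n$, and its limit law. Hall and Stewart (2005) studied a two-component model with further free parameters, and Jiang and Zhang (2019) studied arbitrary mixing distributions. All of these are univariate location mixtures. For multivariate location mixtures with bounded means, the squared Hellinger risk has order $m/n$ (Doss, Wu, Yang, & Zhou, 2023).

Unknown variances add a second difficulty. The Fisher information for the weight is infinite once the component has twice the true variance (Chen & Li, 2009). The same threshold appears in the detection of sparse mixtures (Cai, Jeng, & Jin, 2011). Tests for multivariate mixtures avoid it by keeping the weights away from zero (Kasahara & Shimotsu, 2019). Battey, McCullagh, and Xiang (2024) analyzed infinite information when the weight is the only unknown parameter.

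We allow a vanishing weight, an unrestricted mean, and infinite information together, in any dimension. To our knowledge, the growth of the likelihood ratio with an unknown covariance matrix has not been found before. We also know of no earlier asymptotic formula for the expected generalization error, even in Hartigan's model.

Section 2 defines the model, and section 3 states the results. Section 4 describes the geometry behind them in six lemmas. Section 5 lists what remains open, and the appendix contains the proofs.

## 2 Gaussian Mixture with a Redundant Component

**2.1 Model.** Let $\psi$ be the standard gaussian density on $R^m$, and let $q=q_{\mu,\Sigma}$ be the density of $N(\mu,\Sigma)$. We consider
$$p=(1-v)\psi+v\,q_{\mu,\Sigma},\qquad 0\le v\le1,\quad \mu\in R^m,\quad \Sigma\in\mathcal K, \tag{2.1}$$
where $\mathcal K$ is a compact set of positive definite matrices. Hartigan's model is the case $m=1$, $\mathcal K=\{1\}$. The examples $x_1,\dots,x_n$ are drawn independently from $\psi$, so the true distribution is the singular point $v=0$.

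We assume one of two conditions and define $\kappa$ accordingly.

- **Narrow case.** All eigenvalues of all $\Sigma\in\mathcal K$ are less than 2, and $\mathcal K$ contains a matrix $aI$. We put $\kappa=m$.
- **Wide case.** For some $a<b$ with $b\ge2$, the set $\mathcal K$ contains $bP+a(I-P)$ for every orthogonal projection $P$ of rank $\lfloor m/2\rfloor$. If $m=1$, we require $a<2$. We put $\kappa=\lfloor(m+1)^2/4\rfloor$.

For $m\ge2$ and $a<b$, the usual constraint $aI\le\Sigma\le bI$ is narrow when $b<2$ and wide when $b\ge2$.

**2.2 Errors.** Define
$$\ell(p)=\sum_{i=1}^n\log\frac{p(x_i)}{\psi(x_i)},\qquad G(p)=n\,KL[\psi:p],\qquad D(p)=n\,KL[p:\psi]. \tag{2.2}$$
Projecting $\mu$ onto the convex hull of the examples, in the metric $\Sigma^{-1}$, does not decrease $\ell$. Hence an MLE exists with $\hat\mu$ in this hull. Let $\hat p$ be any measurable choice of it, and put $L=\ell(\hat p)\ge0$. Then
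$$E_{train}=-\frac1nE[L],\qquad E_{gen}=\frac1nE[G(\hat p)]. \tag{2.3}$$
We call $D$ the dual divergence. The eigenvalues of $\Sigma$ are $\sigma_1^2\ge\dots\ge\sigma_m^2$, and we write $\sigma^2=\sigma_1^2$.

## 3 Errors of the MLE at the Singularity

**3.1 Training Error.** The dimension $m$ and the set $\mathcal K$ are fixed, and $n\to\infty$.

**Theorem 1.** *The ratio $2L/\log\log n$ converges to $\kappa$ in mean. In particular,*
$$E_{train}\sim-\frac{\kappa\log\log n}{2n}. \tag{3.1}$$

In the wide case, $\kappa=1,2,4,6,9,12,\dots$ for $m=1,2,3,\dots$. A heuristic picture explains these numbers. The standardized fluctuation of the data resembles white noise in a ball of radius $\sqrt{2\log n}$. A component observes this noise through the window $q/\sqrt\psi$. For a narrow component, the window is a spot of bounded size. When $j$ variances reach 2, it becomes a tube around a $j$-dimensional affine plane. Such planes have $(j+1)(m-j)$ parameters, and the maximum of this number over $j$ is $\lfloor(m+1)^2/4\rfloor$. Similar counts govern the detection of geometric objects in noise (Arias-Castro, Donoho, & Huo, 2005).

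**3.2 Generalization Error.** The next theorem replaces antisymmetry.

**Theorem 2.** *The ratio $D(\hat p)/L$ converges to 1 in probability. Moreover,*
$$E\left|\,G(\hat p)-\frac{L}{\max(1,\hat\sigma^2-1)}\right|=o(\log\log n). \tag{3.2}$$

In an exponential family, the identity $L=D(\hat p)$ is exact. Theorem 2 shows that this identity survives in the mixture. What can fail is the approximate symmetry of the divergence, although $\hat p$ converges to $\psi$. The correction factor can be read from the fitted model.

**Corollary 1.** *If $\Sigma\le2I$ for all $\Sigma\in\mathcal K$, then $E_{gen}\sim-E_{train}$. In particular, the unit-variance mixture $\mathcal K=\{I\}$ has*
$$E_{gen}\sim\frac{m\log\log n}{2n}. \tag{3.3}$$
*If $m\ge2$ and $\mathcal K$ consists exactly of the matrices $bP+a(I-P)$ of the wide case, then*
$$E_{gen}\sim-\frac{E_{train}}{b-1}. \tag{3.4}$$

For example, a component with standard deviation 3 along its long axes loses on new data only one-eighth of its gain on the training data. In every case, $E_{gen}\le(1+o(1))|E_{train}|$.

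**3.3 Shape of the Fitted Component.** The tubes of section 3.1 are visible in the estimator. About half of the fitted variances coalesce, even when $\mathcal K$ imposes no equality among them.

**Theorem 3.** *In the wide case with $m\ge3$, fix $\delta>0$. With probability tending to 1, every $i<m/2$ satisfies*
$$\hat\sigma_i^2\ge\max(2,\hat\sigma_1^2)-(\log n)^{-1+\delta}. \tag{3.5}$$

## 4 Geometrical Structure Near the Singularity

**4.1 Relevant Part of the Model.** Put $T=\log n$ and $\Lambda=\log T$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both directions hold. Positive constants $c,C$ depend only on $m$, $\mathcal K$, and fixed auxiliary numbers such as $\delta$ and $k$. All estimates are for large $n$ and are uniform in $p$.

Fix a closed ball $U$ of radius less than 1 around $(0,I)$, small enough for the proof of lemma 5. We call $p$ *remote* if $(\mu,\Sigma)\notin U$. For $v<1$, put
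$$\xi=\frac v{1-v},\qquad u=\frac{\xi q}{\psi},\qquad\text{so that}\quad\frac p\psi=\frac{1+u}{1+\xi}.$$
The size and location of the perturbation are described by
$$H=n\int\min(u,u^2)\,\psi,\qquad \nu=\frac nH\min(u,u^2)\,\psi. \tag{4.1}$$
Thus, $\nu$ is a probability density. With $B=\kappa+20$, let $\mathcal P$ be the set of remote $p$ such that
$$T^{-B}\le H\le T^3,\qquad|\mu|^2\le2T+B\Lambda.$$

**4.2 Gaussian Labels.** The score may not be square integrable, so the tangent cone is not available. We use the exponential tilt of Chernoff (1952) in its place. For $p\in\mathcal P$, let $\alpha$ minimize $n\int u^\alpha\psi$ over $[1,2]$, and let $M$ be the minimum. Then
$$g=\frac nMu^\alpha\psi=N(y,S),\qquad S^{-1}=(1-\alpha)I+\alpha\Sigma^{-1},\qquad y=\alpha S\Sigma^{-1}\mu. \tag{4.2}$$
The *label* $(\alpha,M,g)$ determines $p$. Let $s_1\ge\dots\ge s_m$ be the eigenvalues of $S$, and put
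$$z=S^{-1/2}(x-y),\qquad\varepsilon=\min(\alpha-1,2-\alpha),\qquad w=1+|z|^2+\varepsilon|\log u|.$$

**Lemma 1.** *For $p\in\mathcal P$, we have $|y|^2\lesssim T$, $1\lesssim s_m\le s_1\lesssim T$, and $H\le M\lesssim T^mH$. Moreover,*
$$KL[g:\psi]\le T-\log M\ \text{ if }\alpha>1,\qquad KL[g:\psi]\ge T-\log M\ \text{ if }\alpha<2, \tag{4.3}$$
$$|x|^2=2T+2\alpha\log u+|z|^2+O(\Lambda), \tag{4.4}$$
$$\int w^k\nu\lesssim\Lambda^k\quad\text{for each fixed }k. \tag{4.5}$$

We call $p\in\mathcal P$ *exceptional* if $\alpha<2$ and $s_1\le\Lambda$, and *principal* otherwise. Equation 4.2 gives $1/s_1=1-\alpha+\alpha/\sigma^2$. If $\alpha=2$, this forces $\sigma^2<2$. If $s_1>\Lambda$, it forces $\sigma^2\ge2-O(1/\Lambda)$ and $\alpha=\sigma^2/(\sigma^2-1)+O(1/\Lambda)$. Every principal $p$ therefore satisfies
$$\alpha-1=\frac1{\max(1,\sigma^2-1)}+O(1/\Lambda). \tag{4.6}$$
In particular, $\alpha\ge1+3\theta$ for a constant $\theta\in(0,1/3]$.

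**4.3 Counting the Labels.** For $\mathcal A\subset\mathcal P$, let $N(\mathcal A)$ be the number of unit balls, in the Fisher metric of the gaussian family, needed to cover the densities $g$ of $\mathcal A$.

**Lemma 2.** *We have $N(\mathcal P)\lesssim\Lambda T^{\kappa/2}$. The exceptional densities have $N\lesssim\Lambda^CT^{(m-1)/2}$. In the wide case, for $i<m/2$ and $0<\delta<1$, the densities with $s_i\le T^{1-\delta}$ have $N\lesssim\Lambda T^{(\kappa-\delta)/2}$.*

**Lemma 3.** *Fix $\delta>0$, and suppose that $h\le H\le2h$ on $\mathcal A\subset\mathcal P$. There is a nonrandom subset $\mathcal A'\subset\mathcal A$ of size at most $N(\mathcal A)T^\delta(1+h)^C$ with the following property. With probability at least $1-T^{-10}$, every $p\in\mathcal A$ has some $p'\in\mathcal A'$ with $|\ell(p)-\ell(p')|\le1$.*

**4.4 Ratio of the Two Divergences.** An integration by parts shows that the exponent $\alpha$ fixes the ratio of $G$ to $D$.

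**Lemma 4.** *For principal $p$, we have $D\asymp H$ and $(2-\alpha)n\xi^2=o(H)$. Moreover,*
$$n\int\min(u^2,u^{1+2\theta})\,\psi\lesssim H, \tag{4.7}$$
$$G=(\alpha-1)D+o(H), \tag{4.8}$$
$$n\log\int p^{1+\beta}\psi^{-\beta}\le\beta D+C\beta^2D\qquad(|\beta|\le\theta). \tag{4.9}$$

**4.5 Location of the MLE.** The last two lemmas place $\hat p$ in $\mathcal P$.

**Lemma 5.** *We have $E[(L+G(\hat p))^2]\lesssim\Lambda^2$ and $\Pr(\hat p\notin\mathcal P,\ L>\sqrt\Lambda)\to0$.*

**Lemma 6.** *For every $\delta>0$, $\Pr(L\ge(\kappa/2-\delta)\Lambda)\to1$.*

## 5 Conclusion

The divergence of the likelihood ratio does not by itself destroy antisymmetry. The relation fails when the fitted component is wide enough that its density ratio has a tail of index below 2. The training error then continues to measure the dual divergence, and equation 3.2 converts it into the generalization error.

Our results concern one redundant component added to a known gaussian. They give only the leading term, which need not be numerically accurate at practical sample sizes. For the constraint $aI\le\Sigma\le bI$ with $b>2$, we have not found the limit law of $\hat\sigma^2$. In that case, equation 3.2 determines $E_{gen}$ through this observable quantity, but not as an explicit constant. Mixtures with several redundant components also remain to be studied.

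## Appendix: Proofs

**Preliminaries.** Put $f=p/\psi-1=(u-\xi)/(1+\xi)$ and
$$H_0=n\int(\sqrt p-\sqrt\psi)^2\asymp n\int\min(|f|,f^2)\psi.$$
Splitting at $u=1$ gives $\xi=\int u\psi\le H/n+\sqrt{H/n}$. For remote $p$, we also have $v\lesssim\|p-\psi\|_1\le2\sqrt{H_0/n}$. Finally, $f-\log(1+f)\asymp\min(|f|,f^2)$ for $f\ge-1/2$. Hence, a remote $p$ with $H\le T^3$ or $H_0\le T^2$ satisfies
$$n\xi^2\lesssim H\asymp H_0\asymp G. \tag{A.1}$$
Markov's inequality, applied to $e^{\ell}$ and $e^{\ell/2}$, gives
$$\Pr(\ell(p)\ge t)\le\min\{e^{-t},\,e^{-(t+H_0)/2}\}. \tag{A.2}$$
With $F_0(u)=u-\log(1+u)$ and $F_1(u)=(1+u)\log(1+u)-u$, we have
$$G=n\int F_0(u)\psi-nF_0(\xi),\qquad(1+\xi)D=n\int F_1(u)\psi-nF_1(\xi). \tag{A.3}$$

**Proof of Lemma 1.** The function $\alpha\mapsto\log\int u^\alpha\psi$ is convex and finite at 1. It tends to infinity if the matrix $S^{-1}$ of equation 4.2 becomes singular, so the minimizer exists. The derivative there is $E_g\log u$, which is nonpositive if $\alpha>1$ and nonnegative if $\alpha<2$. Since
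$$\alpha\log u=\log M-T+\log(g/\psi), \tag{A.4}$$
equation 4.3 follows.

The inequality $\min(u,u^2)\le u^\alpha$ gives $M\ge H\ge T^{-B}$. Recall that
$$2KL[g:\psi]=|y|^2+\sum_i(s_i-1-\log s_i).$$
Thus $|y|^2+s_1\lesssim T$ when $\alpha>1$. When $\alpha=1$, the same holds because $g=q$. Also, $S^{-1}\le2\Sigma^{-1}$, so $s_m\gtrsim1$.

The function $\log u$ is quadratic in $z$, so $E_g\log u$ equals its average over the sphere $|z|^2=m$. It therefore takes this value at some $z_0$ with $|z_0|^2\le m$. By equation A.4, its gradient in $z$ is $O(T)$ on bounded sets. Hence $\log u=E_g\log u+O(1)$ on $|z-z_0|\le1/T$. The sign conditions on $E_g\log u$ imply $\min(u^{1-\alpha},u^{2-\alpha})\gtrsim1$ on this ball. Consequently,
$$H/M=E_g\min(u^{1-\alpha},u^{2-\alpha})\gtrsim T^{-m}.$$

Now $\log M$ and $\log\det S$ are $O(\Lambda)$, so equation A.4 gives equation 4.4. Finally, $\nu\lesssim T^mg\,e^{-\varepsilon|\log u|}$. Hence $\int e^{w/4}\nu\lesssim T^m$, which gives equation 4.5. ∎

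Two consequences will be used below. Since $|x|^2\lesssim T(1+|z|^2)$, we have $|\log u|\lesssim Tw$. Equations 4.4 and 4.5 also give
$$\log u\le-T/5\ \text{ on }|x|^2\le T,\qquad\varepsilon\,\nu(|x|^2\le T)\lesssim\Lambda/T. \tag{A.5}$$

**Proof of Lemma 2.** The Fisher metric is invariant under the affine group, which acts transitively. Balls of equal radius thus have equal volume, and the volume element is proportional to $(\det S)^{-(m+2)/2}dy\,dS$. Within distance 1, each $s_i$ changes by a bounded factor, and $y$ moves by $O(\sqrt{s_1})$. By packing, $N(\mathcal A)$ is at most a constant times the volume of the set enlarged in this way.

The eigenvalue Jacobian is $\prod_{i<l}(s_i-s_l)\le\prod_is_i^{m-i}$. After the eigenvectors are integrated out, the volume element is at most a constant times
$$dy\prod_{i=1}^ms_i^{\,m/2-i}\,\frac{ds_i}{s_i}. \tag{A.6}$$
In the narrow case, equation 4.2 shows that $S$ is bounded, and the integral is $O(T^{m/2})$. In general, integration over $|y|^2\lesssim T$ and $1\lesssim s_i\lesssim T$ gives at most $C\Lambda$ times $T$ to the power
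$$\frac m2+\sum_{i<m/2}\Big(\frac m2-i\Big)=\frac12\Big\lfloor\frac{(m+1)^2}4\Big\rfloor.$$
The restriction $s_i\le T^{1-\delta}$ lowers this exponent by $\delta(m/2-i)\ge\delta/2$.

For exceptional $p$, equation 4.3 gives $|y|^2=2T+O(\Lambda)$. When $\alpha=1$, the upper bound comes instead from the restriction on $\mu$ in $\mathcal P$. Thus, $y$ ranges over a shell of thickness $O(\sqrt\Lambda)$ after enlargement, and $s_1\lesssim\Lambda$. This proves the remaining bound. ∎

**Proof of Lemma 3.** Let $d_F$ be the Fisher distance. Define the distance between two labels by
$$d=d_F(g,g')+|\log(M/M')|+|\tau(\alpha)-\tau(\alpha')|,\qquad\tau(\alpha)=\log\frac{\alpha-1+1/T}{2-\alpha+1/T}.$$
Suppose $d\le1$. Affine invariance gives $|\log(g/g')|\lesssim d(1+|z|^2)$, and the definition of $\tau$ gives $|\alpha-\alpha'|\lesssim d(\varepsilon+1/T)$. By equation A.4 and symmetry,
$$|\log u-\log u'|\lesssim d\min(w,w').$$
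Hence $\Delta=\log(1+u)-\log(1+u')$ satisfies
$$|\Delta|\lesssim d\{\min(u,1)w+\min(u',1)w'\}.$$
Equation 4.5 gives $n\int|\Delta|^k\psi\lesssim(d\Lambda)^kh$ for $k\ge2$. Rosenthal's inequality bounds the $k$-norm of the centered sum of the $\Delta(x_i)$ by a constant times
$$\Big(n\int\Delta^2\psi\Big)^{1/2}+\Big(n\int|\Delta|^k\psi\Big)^{1/k}\lesssim d\Lambda(1+h).$$

The mean of $\ell$ is $-G$. Since $uF_0'(u)\le\min(u,u^2)$, the first term of $G$ in equation A.3 changes by $O(d\Lambda h)$. So does the second, because splitting at $u=1$ gives
$$|\xi-\xi'|\lesssim d\int(uw+u'w')\psi\lesssim d\Lambda\sqrt{h/n}.$$
Therefore,
$$\|\ell(p)-\ell(p')\|_k\lesssim d\Lambda(1+h). \tag{A.7}$$

The label space is locally bi-Lipschitz, with uniform constants, to a Euclidean space of fixed dimension $d_0$. The chaining inequality (van der Vaart & Wellner, 1996, theorem 2.2.4) bounds the $k$-norm of the oscillation by the Lipschitz constant in equation A.7 times the integral of the $k$th root of the covering number, up to a constant. For $k>d_0$, the oscillation on a set of diameter $\eta\le1$ thus has $k$-norm $O(\eta\Lambda(1+h))$.

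Take $\eta=T^{-\delta/(2d_0)}/(1+h)$. Both $\tau$ and $\log M$ range over intervals of length $O(\Lambda)$. Hence $\mathcal A$ splits into $O(N(\mathcal A)\Lambda^2\eta^{-d_0})$ sets of diameter at most $\eta$, and we choose one point in each. On each set, the oscillation exceeds 1 with probability $O((\Lambda T^{-\delta/(2d_0)})^k)$. The number of sets is at most a fixed power of $T$, so a large $k$ completes the proof. ∎

We now combine lemma 3 with a weighted geometric mean of the two bounds in equation A.2, and sum over the $O(\Lambda)$ dyadic values of $h$. If $H\ge h_0$ on $\mathcal A\subset\mathcal P$, then for $t\ge0$ and fixed $0<\delta<1/2$,
$$\Pr\Big(\sup_{\mathcal A}\ell\ge t\Big)\lesssim T^{-9}+N(\mathcal A)\,T^{2\delta}e^{-(1-\delta)t-ch_0}. \tag{A.8}$$

**Proof of Lemma 4.** Put $\Phi=\min(u^2,u^{1+2\theta})$ and $J=n\int\Phi\psi$, so that $H\le J\le M$. Let $\log_+$ and $\log_-$ be the positive and negative parts of the logarithm. Since $\alpha\ge1+3\theta$,
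$$n\Phi\psi/J\lesssim T^mg\exp\{-\theta\log_+u-(2-\alpha)\log_-u\}.$$
Under the density on the left, $|z|^2$, $\log_+u$, and $(2-\alpha)\log_-u$ therefore have means $O(\Lambda)$.

Let $F(u)$ be smooth, with $|F|+|uF'|\lesssim\Phi$ everywhere and $|uF'-2F|\lesssim u^3$ for $u\le1$. The integral of $\operatorname{div}(xF(u)\psi)$ vanishes, because $\Phi\psi\le Mg/n$. Also,
$$\alpha\,x\cdot\nabla\log u=|x|^2-x\cdot S^{-1/2}z.$$
It follows that
$$n\int|x|^2(uF'-\alpha F)\psi=n\int\big(uF'\,x\cdot S^{-1/2}z-\alpha mF\big)\psi=O(\sqrt T\Lambda J).$$
We replace $|x|^2$ by $2T$ using equation 4.4. The error is $O(\Lambda J)$, because
$$|\log u|\,|uF'-\alpha F|\lesssim\Phi\,\{1+\log_+u+(2-\alpha)\log_-u\}.$$
Thus,
$$n\int(uF'-\alpha F)\psi=o(J). \tag{A.9}$$

First take $F=u^2(1+u)^{2\theta-1}\asymp\Phi$. Then
$$uF'=(1+2\theta)F+(1-2\theta)\frac F{1+u},\qquad\frac F{1+u}\le\min(u,u^2).$$
Equation A.9 gives $\theta J\lesssim H+o(J)$, which is equation 4.7. Hence $D\lesssim H$. Also $D\ge H_0\gtrsim H$.

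Next, the Cauchy-Schwarz inequality gives
$$\xi\le H/n+\sqrt{H/n}\,\big\{\nu(|x|^2\le T)^{1/2}+\psi(|x|^2>T)^{1/2}\big\}.$$
Since $2-\alpha\lesssim\varepsilon$, equation A.5 yields $(2-\alpha)n\xi^2=o(H)$.

Now take $F=F_1$, for which $uF_1'=F_0+F_1$. Equation A.9 becomes
$$n\int F_0(u)\psi=(\alpha-1)\,n\int F_1(u)\psi+o(H).$$
Both $F_0(\xi)$ and $F_1(\xi)$ are asymptotic to $\xi^2/2$. By equation A.3,
$$G-(\alpha-1)D=-(2-\alpha)n\xi^2/2+o(H)=o(H).$$

Finally, let $K(\beta)=\int(1+f)^{1+\beta}\psi$. Then $K(0)=1$ and $nK'(0)=D$. For $|\beta|\le\theta$,
$$nK''(\beta)=n\int(1+f)^{1+\beta}\log^2(1+f)\,\psi\lesssim J+n\xi^2\lesssim D. \tag{A.10}$$
Taylor's formula proves equation 4.9. ∎

**Proof of Lemma 5.** We always have $L+G(\hat p)\lesssim n(1+\max_i|x_i|^2)$. Events of probability $O(n^{-10})$ can therefore be ignored. In particular, we may assume that $\max_i|x_i|^2\le100T$.

*A rough bound.* On $|\mu|^2\le100T$, the ratios $q(x_i)/\psi(x_i)$ lie between $n^{-C}$ and $n^C$. A parameter grid of polynomial size in $n$ therefore approximates both $\ell$ and $H_0$ within 1. By equation A.2, we have $L\le T^2$ and $H_0(\hat p)\le T^2$ outside an event that can be ignored.

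*Densities that are not remote.* We use an argument of Gassiat (2002). Put $r=q/\psi$ and $\zeta=(r-1)/\|r-1\|_{L^2(\psi)}$. In polar coordinates on $U$, the function $\zeta$ extends smoothly to radius zero. If $U$ is small, the functions $\zeta$, their parameter derivatives, and $1/r$ have a common envelope in $L^8(\psi)$. For such a Lipschitz family over a compact finite-dimensional set,
$$Z_n=\sup_\zeta\Big|n^{-1/2}\sum_i\zeta(x_i)\Big|$$
has a bounded fourth moment (van der Vaart & Wellner, 1996, theorems 2.7.11, 2.14.2, and 2.14.5).

Each $\zeta$ is centered and nonzero, so $\int\min(\zeta_-,1)^2\psi$ has a positive minimum. A finite bracketing and Hoeffding's inequality give $\sum_i\zeta_-(x_i)^2\ge cn$ for all $\zeta$, except with exponentially small probability. Write $f=t\zeta$ with $t\ge0$. From $\log(1+f)\le f-f_-^2/2$, we obtain
$$\ell\le t\sqrt nZ_n-cnt^2/2.$$
Also, $G\le n\int f^2(1+1/r)\psi\lesssim nt^2$. Since $L\ge0$, we conclude that $L+G(\hat p)\lesssim Z_n^2$ when $\hat p$ is not remote.

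*Remote densities with small $H$.* With probability $1-O(T^{-10})$, we have $|\hat\mu|^2\le\max_i|x_i|^2\le2T+B\Lambda$. For $p\in\mathcal P$ with $H\le4T^{-B}$, we have $E\ell^2\lesssim H$. Lemma 3 and Chebyshev's inequality show that $|\ell|\le2$ on all these densities, with probability $1-O(T^{-9})$.

Fix $(\mu,\Sigma)$, and choose $\xi_1$ with $H=T^{-B}$. Doubling $\xi$ multiplies $H$ by at most 4, so $|\ell|\le2$ at both $\xi_1$ and $2\xi_1$. The corresponding weights satisfy $v_2-v_1\ge v_1/2$. Since $\ell$ is concave in $v$, it follows that $\ell\le10$ for $v\le v_1$. Together with the rough bound and equation A.1, this proves the second assertion.

*Second moment.* For remote $\hat p$, we have $L+G(\hat p)\lesssim T^2$. Equations A.1 and A.8 bound the probability that $\hat p$ is remote and this sum exceeds $t\ge C$ by $O(T^{-9}+T^\kappa e^{-ct})$. Integration proves the first assertion. ∎

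**Proof of Lemma 6.** We apply the truncated second-moment method to many nearly orthogonal alternatives. Put $j=0$ in the narrow case and $j=\lfloor m/2\rfloor$ in the wide case, so that $\kappa=(j+1)(m-j)$. Fix a small $\delta>0$, and put
$$t_0=\{\kappa/2-(2\kappa+3)\delta\}\Lambda.$$

*Step 1: The alternatives.* Take a remote component with $\Sigma=bP+a(I-P)$, where $P$ has rank $j$, $P\mu=0$, and $|\mu|\lesssim T^{1/2-\delta}$. For $j=0$, this means $\Sigma=aI$. Choose $\xi$ with $1\le H\le\Lambda^2$.

Equation 4.2 gives $S=sP+s'(I-P)$. We have $s'\asymp1$, because $a<2$ if $j=0$, and $1/s'>1/a-1/b$ if $j\ge1$. Thus $|y|^2=o(T)$. If $j=0$, equation 4.3 forces $\alpha=2$. If $j\ge1$, then $\int u^2\psi=\infty$, so $\alpha<2$. Equation 4.3 then forces $s\asymp T$ and $\alpha=b/(b-1)-O(1/T)$.

In both cases $p$ is principal, and $y=\gamma\mu+o(1)$ for a constant $\gamma>0$. Since $D\asymp H$, continuity lets us choose $\xi$ so that $D=t_0$. By equation 4.5, the tube
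$$V=\{x:|(I-P)x-\gamma\mu|\le T^{\delta/2}\}$$
satisfies $\nu(V^c)\lesssim\Lambda T^{-\delta}$.

*Step 2: Small overlaps.* We postpone the case $j=1$, $b>2$ to step 4. Choose projections $P$ that are $T^{\delta-1/2}$-separated in operator norm. For each, choose $T^\delta$-separated means in its kernel with $1\le|\mu|\le T^{1/2-\delta}$. This gives $N\gtrsim T^{\kappa(1/2-2\delta)}$ alternatives. We claim that any two of them satisfy
$$\int\sqrt{\nu\nu'}\le\nu(V')^{1/2}+\nu'(V'^c)^{1/2}\lesssim T^{-\delta/8}. \tag{A.11}$$

If $P=P'$, the tubes are disjoint, and the claim follows. Otherwise, there is a unit vector $e'\in\ker P'$ with $|Pe'|\ge T^{\delta-1/2}$. Condition on a value of $(I-P)x$ for which $x\in V$. The event $x\in V'$ then confines one coordinate of $Px$ to an interval of length $2T^{(1-\delta)/2}$. There are two cases.

- If $b>2$, then $j\ge2$ and $\varepsilon\asymp1$. Given its length, $Px$ is uniform on a sphere. By equation A.5, the part of $V$ with $|Px|<\sqrt T/2$ has $\nu$-mass $O(\Lambda/T)$.
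- If $b=2$, then $u^2\psi$ does not depend on $Px$. The conditional density is proportional to $\min(1,1/u)$. It is nonincreasing in $|Px|$, and by equation A.5 it is constant for $|Px|\le\sqrt T/2$. Hence it is a mixture of uniform laws on balls of radius at least $\sqrt T/2$.

On each of these spheres and balls, the interval has probability $O(T^{-\delta/4})$. This proves equation A.11.

*Step 3: Second moment.* Put $R=T^{\delta/16}$. For each alternative, define
$$A_p=\{|\ell(p)-t_0|\le\delta\Lambda,\ \max_iu(x_i)\le R\},\qquad W_p=e^{\ell(p)}1_{A_p}.$$
When the examples are drawn from $p$, the variable $\ell(p)$ has mean $t_0$ and, by equation A.10, variance $O(\Lambda)$. By equation 4.7, the second condition in $A_p$ fails with probability $O(\Lambda R^{-2\theta})$. Hence, under $\psi$,
$$EW_p\to1\ \text{ uniformly},\qquad EW_p^2\le e^{t_0+\delta\Lambda}=o(N).$$
For $p\ne p'$, we expand $(1+u)(1+u')$ and use $u^2\le R\min(u,u^2)$ on $u\le R$. This gives
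$$EW_pW_{p'}\le\exp\Big(n\int_{u,u'\le R}uu'\psi\Big)\le\exp\Big(CR\Lambda\int\sqrt{\nu\nu'}\Big)=1+o(1). \tag{A.12}$$
Chebyshev's inequality shows that $\sum_pW_p>0$ with probability tending to 1. On this event, $L\ge t_0-\delta\Lambda$.

*Step 4: The case $j=1$, $b>2$.* Here $\kappa=2(m-1)$. On the sphere $|x|^2=2T$, take two opposite caps of radius $T^{1/2-\delta}$. Choose $\sqrt N\asymp T^{(m-1)(1/2-2\delta)}$ points in each, separated by $T^\delta$. Each line joining a point of one cap to a point of the other is the axis of a tube from step 1. This gives $N$ alternatives.

Since $\varepsilon\asymp1$, equations 4.4 and 4.5 place $\nu$ within $O(T^{\delta/2})$ of the two endpoints, apart from mass $O(\Lambda T^{-\delta})$. Thus, equations A.11 and A.12 hold for lines with no common endpoint.

Cut $R^m$ into two halves by the hyperplane $Px=0$. Let $1_\pm$ be their indicators, and put $p_\pm=(1+u1_\pm)\psi/(1+\xi/2)$. Under $p$, each variable $\ell(p)-\ell(p_\pm)$ has variance $O(\Lambda)$. By reflection symmetry and lemma 4, its mean is $t_0/2+O(n\xi^2)=t_0/2+o(\Lambda)$. We add to $A_p$ the requirement that both variables be at most $t_0/2+\delta\Lambda$. This preserves $EW_p\to1$.

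Suppose that $p$ and $p'$ share one endpoint, and let $p'_-$ correspond to the other endpoint of $p'$. Then
$$W_{p'}\le e^{t_0/2+\delta\Lambda}\,e^{\ell(p'_-)}\,1\{\max_iu'(x_i)\le R\}.$$
The calculation in equation A.12, applied to $p$ and $p'_-$, gives
$$EW_pW_{p'}\lesssim e^{t_0/2+\delta\Lambda}=o(\sqrt N).$$
There are $O(N^{3/2})$ such pairs, so they contribute $o(N^2)$ to the second moment. The conclusion of step 3 follows again. Since $\delta$ is arbitrary, the lemma is proved. ∎

**Proof of Theorem 1.** By lemmas 5 and 6, $\hat p\in\mathcal P$ with probability tending to 1. Lemma 2 and equation A.8 give $L\le(\kappa/2+\delta)\Lambda$ with probability tending to 1, for every $\delta>0$. Together with lemma 6, this shows that $L/\Lambda\to\kappa/2$ in probability. Lemma 5 gives uniform integrability, and hence convergence in mean. ∎

**Proof of Theorem 2 and Corollary 1.** By lemma 2 and equation A.8, the supremum of $\ell$ over exceptional densities is at most $(m/2-1/4)\Lambda$ with probability tending to 1. Since $\kappa\ge m$, the MLE is principal with probability tending to 1.

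Fix $\eta>0$, and let $\mathcal A$ be the set of principal $p$ with $|D-\kappa\Lambda/2|\ge\eta\Lambda$. Put $t=(\kappa/2-\delta)\Lambda-1$, where $\delta<\min(\eta,1)/4$. Equation 4.9 gives
$$\Pr(\ell(p)\ge t)\le\exp\{-t-\beta(t-D)+C\beta^2D\}.$$
On $\mathcal A$, we have $|t-D|\gtrsim t+D$. Take $\beta$ to be a small constant with the sign of $t-D$. The bound becomes $\exp\{-t-c_\eta(t+D)\}$, where $c_\eta>0$ does not depend on $\delta$. Since $D\asymp H$, lemmas 2 and 3 give
$$\Pr\big(\ell(p)\ge t+1\text{ for some }p\in\mathcal A\big)\lesssim T^{-9}+T^{\kappa/2+2\delta-(1+c_\eta)(\kappa/2-\delta)}.$$
This tends to zero when $\delta$ is small. By lemma 6, $\Pr(\hat p\in\mathcal A)\to0$. Thus $D(\hat p)/\Lambda\to\kappa/2$ in probability, which proves the first assertion.

Equations 4.6 and 4.8 now show that the difference in equation 3.2, divided by $\Lambda$, tends to zero in probability. Lemma 5 gives convergence in mean. Corollary 1 follows because $\max(1,\hat\sigma^2-1)$ is identically 1 in its first case and identically $b-1$ in its second. ∎

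**Proof of Theorem 3.** We may assume $\delta<1$. Lemma 6, the last bound of lemma 2, and equation A.8 show that, with probability tending to 1, the label of $\hat p$ has $s_i>T^{1-\delta/2}$ for all $i<m/2$. By equation 4.2,
$$\frac1{\hat\sigma_i^2}=1-\frac1\alpha+\frac1{\alpha s_i}\le\min\Big(\frac12,\frac1{\hat\sigma_1^2}\Big)+T^{-1+\delta/2}.$$
Since $\mathcal K$ is compact, equation 3.5 follows. ∎
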